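# Near-Optimal Convergence Time for Communicating Markov Decision Systems with Many Constraints and Unknown Statistics

Claude

*Autonomous unpublished manuscript*

***Abstract*— A controller runs a $K$-state system over frames of variable length. Before each decision it sees an i.i.d. random event whose distribution is unknown. It must minimize one time average subject to constraints on $L$ others. We ask how many frames are needed to bring all of these averages, measured on the actual sample path, within $\epsilon$ of their targets. We assume known and bounded system functions, a feasible problem, and a known bound $D$ on the expected number of frames needed to steer between states. Our first algorithm needs $\tilde O(D/\epsilon^3)$ frames for arbitrary event and action sets, with $K$ and $L$ entering only through logarithms. Our second needs $\tilde O(D\sqrt{L\log A}/\epsilon^2)$ frames when each frame offers at most $A$ actions. It must know the horizon and is not computationally efficient. We show that $\Omega(D\min\{\sqrt L,1/\epsilon\}/\epsilon^2)$ frames can be necessary even when all statistics are known. Hence, if there are polynomially many actions, or if $L\ge1/\epsilon^2$, the worst-case convergence time is determined up to logarithmic factors, and learning adds only such factors. The main tool is a value iteration that follows an adaptively changing reward, at a sample cost proportional to the distance the reward moves.**

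***Index Terms*— Stochastic control, constrained Markov decision processes, opportunistic scheduling, convergence time**

## I. Introduction

This paper studies the Markov decision systems of Neely [1]. Frame $r\in\{0,1,2,\ldots\}$ begins in a state $k[r]\in\{1,\ldots,K\}$. A random event $\omega[r]\in\Omega$ is revealed, and the controller then picks an action $\alpha[r]\in\mathcal A(k[r],\omega[r])$. Known functions of the state, event and action give:

1) The frame length $T[r]$.
2) The penalties $y_0[r],\ldots,y_L[r]$.
3) The probability $\hat P_{k[r]j}(\omega[r],\alpha[r])$ that the next state is $j$.

The events are i.i.d. with an unknown distribution, and $\Omega$ is arbitrary. With overbars denoting averages over frames, the problem is:

$$\text{Minimize: } \overline y_0/\overline T\qquad\text{Subject to: } \overline y_l/\overline T\le c_l\quad\forall l\in\{1,\ldots,L\}.\tag{1}$$

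Let $c_0$ be the optimal value, which the controller does not know. We measure performance by the *excess*

$$\mathcal E[R]=\max\Big\{0,\ \max_{0\le l\le L}\sum_{r=0}^{R-1}\big(y_l[r]-c_lT[r]\big)\Big\}.$$

If $\mathcal E[R]\le\epsilon R$ and frames have length at least $T^{min}$, then every ratio achieved over the first $R$ frames is at most $c_l+\epsilon/T^{min}$. The *convergence time* is the smallest $R_0$ such that, for each horizon $R\ge R_0$, the controller achieves $\mathbb E[\mathcal E[R]]\le\epsilon R$. The controller may be told $R$. Because the maximum is inside the expectation, good sample paths cannot offset bad ones.

### A. Multi-Mode Server Example

Consider a wireless server with $K$ operating modes and $L$ users. The event $\omega[r]$ lists the channel conditions of all users. On each frame the server picks one user and a power level from a continuous range, and it may attempt a change of mode. It seeks minimum average power subject to a required service rate for each user. The best schedule may alternate among modes that are slow to reach from one another, so no useful mixing time bound is available. Both $K$ and $L$ can be large.

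### B. Results

Let $D$ be a known bound on the expected number of frames needed to steer from any state to any other. Let $A\ge2$ bound the number of actions per frame. Section II extends the definition of $A$ to infinite action sets. The notation $\tilde O$ hides powers of logarithms of $K$, $L$, $D$, $R$ and $1/\epsilon$. Under the boundedness and feasibility assumptions of Section II, we prove:

- Algorithm 1 has convergence time $\tilde O(D/\epsilon^3)$ for arbitrary action sets. It does not need the horizon, and it solves $O(K\log R)$ max-weight problems per frame on average (Theorem 2).
- Algorithm 2, given the horizon, has convergence time $\tilde O(D\sqrt{L\log A}/\epsilon^2)$ for $L\ge 1$. Its computation can be exponential (Theorem 3).
- For $L,D\ge2$ and small $\epsilon$, some fully known system with at most $L+1$ states has convergence time $\Omega(D\min\{\sqrt L,1/\epsilon\}/\epsilon^2)$ (Theorem 4).

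Thus, when $A$ is polynomial in the other parameters, the worst-case convergence time is

$$\frac{D}{\epsilon^2}\,\min\Big\{\sqrt L,\ \frac1\epsilon\Big\}\tag{2}$$

up to logarithmic factors, whether or not the event distribution is known. For $L\ge1/\epsilon^2$ this holds with no restriction on the actions. For arbitrary action sets and smaller $L$, our upper bound has $L$ in place of $\sqrt L$, and that gap remains open.

### C. Prior Work on Learning in Markov Decision Systems

The method of [1] applies Lyapunov optimization [3] to a virtual system whose state can be chosen freely. A second algorithm implements given feasible targets on the actual system. The two are analyzed separately. Later work [2] obtains convergence time $O(1/\epsilon^2)$ for time average expectations of the virtual system, and conjectures similar behavior for the actual system under an irreducibility condition. We use different algorithms and analyze the actual system, with no irreducibility or Slater condition.

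Sample path constraints in known communicating systems go back to [4], and $D$ is the diameter of [5]. Cheung [6] studies vector objectives on one trajectory and identifies the cost of switching between recurrent classes. For a single constraint, $\tilde O(\sqrt R)$ regret and violation are obtained in [7][8]. The works [6][7][8] also learn the transition function, and their bounds are polynomial in the numbers of states and actions.

The closest result in our information model is by Pla et al. [9]. They obtain the optimal sample complexity for one fixed discounted reward at high accuracy, independently of $|\Omega|$. At the discount factor needed here, their bound gives $\tilde O(D^3/\epsilon^3)$ samples for one reward. Our Theorem 1 needs $\tilde O(D/\epsilon^2)$, and it lets the reward depend on earlier samples. Optimal model-free rates for a fixed reward with a generative model are given in [10].

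We borrow variance-reduced value iteration from [11], truncated updates from [12], and the total variance principle from [13]. Algorithm 1 uses multiplicative weights [14]. Algorithm 2 uses chaining with Maurey's sparse approximation (see [15]), Gaussian smoothing of a potential [16], and re-solving of a fluid problem (see [17]). The use of a Hadamard matrix in the converse comes from discrepancy theory [18].

## II. Assumptions and Preliminaries

### A. Boundedness Assumptions

We assume $T^{min}\le T[r]\le1$ with $T^{min}>0$, together with $0\le y_l[r]\le T[r]$ and $c_l\in[0,1]$. Under the boundedness assumptions of [1] this is a change of units: rescale time, and replace $y_l$ by $(y_l+aT)/(2a)$ for a large constant $a$. We also assume that the vectors of penalties, frame length and transition probabilities available at each $(k,\omega)$ form a compact set. All functions, and all maximizers selected below, are taken to be measurable.

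Let $A\ge2$ be such that, for each $(k,\omega)$, the available vectors $(y_0,\ldots,y_L,T)$ lie in the convex hull of at most $A$ points of $[0,1]^{L+2}$. A bound on the number of actions qualifies. We can always take $A\le2^{L+2}$, and we do. In the server example $A=O(L)$, although there are infinitely many actions.

### B. Feasibility and Communication

As in [1], a $(k,\omega)$*-only policy* draws its action from a distribution that depends only on the current state and event.

*Assumption 1:* Some $(k,\omega)$-only policy has a stationary state distribution $\pi^*$ under which $\mathbb E[y_l[r]-c_lT[r]]\le0$ for all $l\in\{0,\ldots,L\}$.

*Assumption 2:* For all states $i,j$, some policy reaches $j$ from $i$ in at most $D$ frames on average. The number $D\ge1$ is known, but these policies need not be.

Let $d=L+2$, and let $\mathcal S$ be the probability simplex in $\mathbb R^d$. For $\theta\in[0,1]$ define

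$$z^\theta=(y_0-\theta T,\ y_1-c_1T,\ \ldots,\ y_L-c_LT,\ 0)\in[-1,1]^d.$$

Then $\mathcal E[R]$ is the largest entry of $\sum_{r<R}z^{c_0}[r]$. We write $\|\cdot\|$ for the supremum norm and $\mathrm{sp}(u)=\max u-\min u$. Constants in $O(\cdot)$ are absolute.

### C. Blocks

Given $\epsilon\in(0,1/100]$, define

$$B=D/\epsilon,\qquad\gamma=1-1/B,\qquad v=\epsilon/(2B).$$

A *block* is a run of frames that ends after each frame with probability $1/B$, independently of everything else. Its length $N$ has mean $B$, and $\Pr[N>n]=\gamma^n$.

A *reward* is a function $f(k,\omega,\alpha)\in[-1,1]$. Let $V_f(k)$ be the largest expected total reward of a block that starts in state $k$. It is the unique solution of the Bellman equation

$$V_f(k)=\mathbb E\Big[\max_\alpha\Big\{f(k,\omega,\alpha)+\gamma\sum_j\hat P_{kj}(\omega,\alpha)V_f(j)\Big\}\Big].\tag{3}$$

*Lemma 1:* Under Assumptions 1 and 2:

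(a) $\mathrm{sp}(V_f)\le2D$.

(b) $\|V_f-V_{f'}\|\le B\,\mathbb E[\max_{k,\alpha}|f-f'|]$.

(c) If $f=-s\langle\lambda,z^\theta\rangle$ with $s\in[0,1]$, $\lambda\in\mathcal S$ and $\theta\ge c_0$, then $\max_kV_f(k)\ge0$.

*Proof:* For (a), steer from $i$ to $j$ in $M$ frames and then act optimally. Since $|V_f|\le B$ and $1-\gamma^M\le M/B$, this earns at least $V_f(j)-2\mathbb E[M]$. Part (b) holds for each policy, and hence for the optimum. For (c), start the policy of Assumption 1 from $\pi^*$. Every frame then has nonnegative expected reward. □

## III. Online Learning

One observation of $\omega$ is informative about all states at once. The difficulty is that a value function computed from a sample is correlated with that sample. A bound that is uniform over all value functions would cost a factor of $K$. We instead move the value function slowly, and estimate each of its changes from samples that arrive afterwards.

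### A. The Tracking Procedure

The procedure runs for at most $R$ *rounds* $t=0,1,2,\ldots$. In round $t$ it is given a reward $f_t$, and it then receives $m_t$ fresh samples of $\omega$. The sizes $m_t$ are deterministic and nondecreasing. The reward may depend on all earlier samples, provided that

$$f_0=0,\qquad\|f_{t+1}-f_t\|\le v.\tag{4}$$

The procedure keeps a vector $u_t\in\mathbb R^K$, with $u_0=0$. Define the Bellman residual and its mean over a fresh event:

$$Q_t(k,\omega)=\max_\alpha\Big\{f_t(k,\omega,\alpha)+\gamma\sum_j\hat P_{kj}(\omega,\alpha)u_t(j)\Big\}-u_t(k),\qquad q_t(k)=\mathbb E_\omega[Q_t(k,\omega)].\tag{5}$$

Let $I=\lceil\log_2(R+1)\rceil$, $\nu=2^{-13}/I$ and $\eta_i=\nu/(\epsilon2^{i+1})$. Define the *reference rounds*

$$t^{(i)}=2^i\max\{\lfloor(t+1)/2^i\rfloor-1,\ 0\},\qquad i\in\{0,\ldots,I\}.$$

They satisfy $t=t^{(0)}\ge\cdots\ge t^{(I)}=0$ and $t-t^{(i)}\le2^{i+1}$. If $t^{(i)}>0$, then $t^{(i)}+2^i-1\le t$. As $t$ varies, changes in $t^{(i)}$ are at least $2^i$ rounds apart.

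Since $Q_0=0$, we have $Q_t=\sum_{i<I}X_{t,i}$, where $X_{t,i}=Q_{t^{(i)}}-Q_{t^{(i+1)}}$. At the end of round $t$, for each state $k$:

- Let $\hat X_{t,i}(k)$ be the average of $X_{t,i}(k,\omega)+\eta_iX_{t,i}(k,\omega)^2$ over the samples of rounds $t^{(i)},\ldots,t^{(i)}+2^i-1$. It is zero if $t^{(i)}=0$.
- Set $\hat q_t(k)=\epsilon+\sum_{i<I}\hat X_{t,i}(k)$.
- Set $u_{t+1}(k)=u_t(k)+\max\{-\epsilon,\min\{\hat q_t(k),\epsilon\}\}$.

The estimate $\hat X_{t,i}$ depends on $t$ only through $t^{(i)}$, so it is computed once every $2^i$ rounds. Each sample therefore enters at most $2KI$ maximizations.

Call round $\tau$ *usable at* $k$ if $\hat q_\tau(k)\ge-\epsilon$. Round 0 is usable at every state. *Policy* $t$ controls one block as follows. It keeps an index $\tau$, initially $t$. On each frame it lowers $\tau$ one unit at a time until round $\tau$ is usable at the current state. It then takes the maximizing action in the definition of $Q_\tau$. Each unit decrease is called a *rollback*.

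### B. Accuracy of the Estimates

From one round to the next, the maximum in (5) changes by at most $v+\gamma\epsilon\le\epsilon$. Hence

$$\|(Q_{t+1}+u_{t+1})-(Q_t+u_t)\|\le\epsilon,\qquad\|Q_{t+1}-Q_t\|\le2\epsilon.\tag{6}$$

*Lemma 2:* Fix $t,i,k$, and write $X=X_{t,i}(k,\cdot)$. With probability at least $1-2\exp(-m_{t^{(i)}}/(2^{14}I^2))$,

$$\mathbb E_\omega[X]-\epsilon/I\ \le\ \hat X_{t,i}(k)\ \le\ \mathbb E_\omega[X]+3\eta_i\mathbb E_\omega[X^2]+\epsilon/I.\tag{7}$$

*Proof:* Assume $t^{(i)}>0$, and condition on the history before the samples of round $t^{(i)}$. This fixes the function $X$, and the $n\ge2^im_{t^{(i)}}$ samples in the average are still i.i.d. By (6), $|\eta_iX|\le4\nu\le1/2$. For $|x|\le1/2$ we have $e^{-x-x^2}\le1-x$ and $e^{x+x^2}\le1+x+3x^2$. Apply these with $x=\eta_iX$. By the Chernoff bound, each side of (7) fails with probability at most $\exp(-n\eta_i\epsilon/I)$. □

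Call round $t$ *accurate* if (7) holds for all states and all $i$ in rounds $0,\ldots,t$. In that case

$$q_t(k)\le\hat q_t(k)\le q_t(k)+2\epsilon+3\sum_{i<I}\eta_i\mathbb E_\omega[X_{t,i}(k,\omega)^2].\tag{8}$$

### C. Performance Theorem for the Tracking Procedure

*Theorem 1:* Suppose Assumptions 1 and 2 and condition (4) hold, and write $V_t=V_{f_t}$. If round $t$ is accurate, then for every state $k$:

(a) $V_t(k)-D\le u_t(k)\le V_t(k)+14D$.

(b) On a new block that starts in $k$, policy $t$ earns an expected total $f_t$-reward of at least $V_t(k)-15D$.

Polylogarithmic sizes $m_t$ make all rounds accurate with high probability. So following a reward over a total distance $s\ge 1$ takes $\tilde O(sD/\epsilon^2)$ samples, however the path is chosen. The error in (8) can be large at individual states. The proof shows that it is small along the trajectory of the policy.

*Proof:* **Step 1: The residual is at most $\epsilon$.** We have $q_0=0$. If $q_\tau\le\epsilon$ and round $\tau$ is accurate, then (8) gives $u_{\tau+1}\ge u_\tau+q_\tau$, and (6) gives $q_{\tau+1}\le\epsilon$. So $q_\tau\le\epsilon$ for all $\tau\le t$. The Bellman operator for $f_\tau$ therefore maps $u_\tau+D$ to a vector no larger than $u_\tau+\epsilon+\gamma D=u_\tau+D$. Iterating it proves the lower bound in (a).

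We prove the rest by induction on $t$. Part (a) holds in round 0. Assume it holds in rounds $0,\ldots,t$. In these rounds $\mathrm{sp}(u_\tau)\le17D$ and $\|u_\tau\|\le B+14D$. All expectations below treat the data of these rounds as fixed.

**Step 2: A potential absorbs the estimation error.** For $\tau\le t$ and $i\in\{1,\ldots,I\}$, let $\Delta=u_\tau-u_{\tau^{(i)}}$, and define

$$x_{\tau,i}(j)=\Delta(j)-\min\Delta,\qquad a_i=\mathrm{sp}(\Delta),\qquad b_i=\|f_\tau-f_{\tau^{(i)}}\|+\|\Delta\|/B.$$

The bound $\tau-\tau^{(i)}\le2^{i+1}$ and the induction hypothesis give

$$\eta_ia_i\le2\nu,\qquad\eta_ib_i\le\frac{3\nu}{2B},\qquad a_i\le34D,\qquad a_i+b_i\le40D.\tag{9}$$

Let $\Phi_\tau(j)=\sum_{i=1}^I\eta_ix_{\tau,i}(j)^2$. By (9), $0\le36\Phi_\tau\le D/2$.

Suppose round $\tau$ is usable at $k$. Take the maximizing action for $Q_\tau(k,\omega)$, and let $k'$ be the next state. Put $Y_i=Q_\tau(k,\omega)-Q_{\tau^{(i)}}(k,\omega)$ and $\xi=\epsilon-q_\tau(k)\ge0$.

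The quantity $Y_i+\Delta(k)$ is the difference of two maxima of the form (5). It is at least $\min\Delta-b_i$. Using the chosen action in both maxima shows that it is at most $\mathbb E[\Delta(k')|\omega]+b_i$. Thus, with $x=x_{\tau,i}$,

$$0\le x(k)+b_i+Y_i\le\mathbb E[x(k')|\omega]+2b_i.$$

Square, take expectations, and use Jensen's inequality. Step 1 gives $\mathbb E[-Y_i]=q_{\tau^{(i)}}(k)-q_\tau(k)\le\xi$, so

$$\mathbb E[Y_i^2]\le\mathbb E[x(k')^2]-x(k)^2+(a_i+b_i)(4b_i+2\xi).$$

Multiply by $\eta_i$, sum over $i$, and use (9):

$$\sum_{i=1}^I\eta_i\mathbb E[Y_i^2]\le\mathbb E[\Phi_\tau(k')]-\Phi_\tau(k)+2^{-13}(240\epsilon+6\xi).\tag{10}$$

With $Y_0=0$ we have $X_{\tau,i}=Y_{i+1}-Y_i$, and so $\sum_{i<I}\eta_iX_{\tau,i}^2\le6\sum_{i=1}^I\eta_iY_i^2$. Usability and (8) now give $\xi\le4\epsilon+18\sum_i\eta_i\mathbb E[Y_i^2]$. Substituting (10) and rearranging yields

$$\xi\le10\epsilon+36\big(\mathbb E[\Phi_\tau(k')]-\Phi_\tau(k)\big).$$

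Define $W_\tau=u_{\tau+1}+36\Phi_\tau$. We have $\mathbb E[f_\tau+\gamma u_\tau(k')]=u_\tau(k)+\epsilon-\xi$. Also $\|u_{\tau+1}-u_\tau\|\le\epsilon$ and $36\Phi_\tau/B\le\epsilon/2$. It follows that

$$\mathbb E[f_\tau+\gamma W_\tau(k')]\ge W_\tau(k)-12\epsilon.\tag{11}$$

**Step 3: Rollbacks increase $W$.** Consider a rollback from $\tau$ to $\tau-1$ at state $k$. Since round $\tau$ is not usable there, $u_\tau(k)=u_{\tau+1}(k)+\epsilon$. So the first term of $W$ increases by $\epsilon$.

If the reference round $\tau^{(i)}$ does not change, then $x_{\tau,i}(k)$ changes by at most $2\epsilon$, and term $i$ of $\Phi$ falls by at most $8\nu\epsilon$. If it does change, that term falls by at most

$$\eta_ia_i^2\le\min\{8\nu\epsilon2^i,\ 68\nu D\}.$$

Among $M$ successive rollbacks, the second case occurs at most $1+M/2^i$ times. So these rollbacks lower $\Phi$ by at most $2^{-13}(16\epsilon M+68D)$ in total, whatever states they occur in. They therefore raise $W$ by at least $(\epsilon M-D)/2$ in total.

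**Step 4: Summing over a block.** Let $k_n$ and $\tau_n$ be the state and the index used on frame $n$ of the block, with $k_0=k$ and $\tau_{-1}=t$. The block has $M=t-\tau_{N-1}$ rollbacks. Summing (11) with weights $\gamma^n$ and using Step 3 gives

$$\begin{aligned}\mathbb E\sum_{n<N}f_{\tau_n}&\ge W_t(k)+\mathbb E\sum_{n<N}\big[W_{\tau_n}(k_n)-W_{\tau_{n-1}}(k_n)\big]-12D\\&\ge u_{t+1}(k)+\tfrac\epsilon2\mathbb E[M]-13D.\end{aligned}$$

By (4), $f_t\ge f_{\tau_n}-v(t-\tau_n)$. Each frame is the last with probability $1/B$, so $\mathbb E\sum_{n<N}(t-\tau_n)=B\,\mathbb E[M]$. Since $vB=\epsilon/2$, we obtain

$$\mathbb E\sum_{n<N}f_t\ge u_{t+1}(k)-13D.\tag{12}$$

This proves (b), because $u_{t+1}\ge u_t-\epsilon\ge V_t-2D$. The left side of (12) is at most $V_t(k)\le V_{t+1}(k)+vB$. This gives the upper bound in (a) for round $t+1$ and completes the induction. □

## IV. Markov Implementation

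### A. An Algorithm for Many Constraints (Algorithm 1)

First fix a horizon $R$ and $\delta\in(0,1)$. Let $\Lambda=\log(2K(L+1)R/\delta)$ and $\epsilon=(D\Lambda^4/R)^{1/3}$. If $\epsilon>1/100$, act arbitrarily. Otherwise let

$$m=\lceil2^{14}I^2\log(6KIR/\delta)\rceil,\qquad\kappa=v/(8m).$$

Round $t$ consists of frames $tm,\ldots,(t+1)m-1$, and its samples are the events of these frames. Start with $Z[0]=0\in\mathbb R^d$ and $\theta_0=0$.

- *Queues.* On frame $r$ of round $t$, set $Z[r+1]=Z[r]+z^{\theta_t}[r]$. Let $\lambda[r]\in\mathcal S$ have entries proportional to $\exp(\kappa Z_l[r])$.
- *Learning.* Run the tracking procedure with $f_t=-\min\{1,tv/4\}\langle\lambda[tm],z^{\theta_t}\rangle$.
- *Ratio estimate.* If $\max_ku_t(k)<-D$, call round $t$ *raising* and set $\theta_{t+1}=\min\{1,\theta_t+v/4\}$. Otherwise set $\theta_{t+1}=\theta_t$.
- *Control.* Divide the frames into blocks. A block that starts during round $t+1$ uses policy $t$. Blocks that start during round 0 use arbitrary actions.

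We have $\|\lambda[r+1]-\lambda[r]\|_1\le2\kappa$, so (4) holds. To remove the horizon, run this scheme afresh on consecutive intervals of lengths $n=1,2,4,\ldots$, with confidence parameters $\delta/(2n)$.

### B. Performance of Algorithm 1

*Theorem 2:* Under the assumptions of Section II, with probability at least $1-\delta$, Algorithm 1 satisfies

$$\mathcal E[R]=O\Big(D^{1/3}R^{2/3}\log^{4/3}\frac{2K(L+1)R}{\delta}\Big)\qquad\text{for all }R\ge1.$$

The same bound holds for $\mathbb E[\mathcal E[R]]$.

*Proof:* We show for the scheme with horizon $R$ that $\max_{R'\le R}\mathcal E[R']=O(\epsilon R)$ with probability at least $1-\delta$. Summing over the intervals then proves the theorem. For the expectation, note that failure in an interval of length $n$ contributes at most $n\cdot\delta/(2n)$. The claim is trivial if $\epsilon>1/100$.

By Lemma 2, all rounds are accurate except with probability $\delta/3$. All blocks have length at most $Bm/2$ except with probability $R\gamma^{Bm/2-1}\le\delta/3$.

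Call a block *regular* if it uses a policy $t\ge4/v$ such that round $t$ is accurate and $\max_ku_t(k)\ge-2D$. This is determined when the block starts. For a regular block, Theorem 1(a) and Lemma 1(a) give $V_t\ge-18D$. By Theorem 1(b), the variable

$$U=\sum_{r\in\text{block}}\langle\lambda[tm],z^{\theta_t}[r]\rangle-34\epsilon N$$

then has conditional mean at most $33D-34D=-D$. Also $|U|\le2N$, and $N$ is geometric. So for $0<\chi\le1/(4B)$, the conditional mean of $e^{\chi U}$ is at most $1-\chi D+O(\chi^2B^2)$. This is at most 1 when $\chi$ is a small constant times $\epsilon/B$. Apply the maximal inequality for nonnegative supermartingales. Except with probability $\delta/3$, every partial sum of $U$ over regular blocks is at most $\log(3/\delta)/\chi=O(m/v)$.

Now assume that none of the three exceptional events occurs. In a raising round, $V_t\le u_t+D<0$, so $\theta_t<c_0$ by Lemma 1(c). Hence there are at most $4/v+1$ raising rounds, and always $\theta_t\le c_0+v/4$.

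A block that uses policy $t$ ends before frame $(t+B)m$. If $\max_ku_t(k)<-2D$, all its frames lie in raising rounds, because $u$ moves by at most $\epsilon B=D$ in $B$ rounds. The other irregular blocks lie in the first $O(1/v)$ rounds. So irregular blocks contain $O(m/v)$ frames in total.

Within a regular block, $\|\lambda[r]-\lambda[tm]\|_1\le2\kappa Bm\le\epsilon$, and the current ratio estimate is at least $\theta_t$. An unfinished block has $O(m/v)$ frames. Writing $z[r]=Z[r+1]-Z[r]$, we conclude that

$$\sum_{r<R'}\langle\lambda[r],z[r]\rangle\le35\epsilon R+O(m/v)\qquad\text{for all }R'\le R.$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, the function $\kappa^{-1}\log\sum_le^{\kappa Z_l[r]}$ grows by at most $\langle\lambda[r],z[r]\rangle+\kappa$ on frame $r$. It starts at $\kappa^{-1}\log d$ and dominates $\max_lZ_l[r]$. Therefore

$$\mathcal E[R']\le\kappa^{-1}\log d+(35\epsilon+\kappa+v/4)R+O(m/v)=O(\epsilon R+D\Lambda^4/\epsilon^2)=O(\epsilon R).\qquad\square$$

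### C. Learning All Weight Vectors at Once

With fewer constraints it is better to learn policies for every $\lambda\in\mathcal S$, and then let $\lambda$ move freely. Let $\Theta$ consist of 1 and the multiples of $\epsilon$ in $[0,1]$. Let $V_{\theta,\lambda}$ be the value function of the reward $-\langle\lambda,z^\theta\rangle$, and define

$$g_\theta(\lambda)=-\max_kV_{\theta,\lambda}(k)/B.$$

This is the least expected block total of $\langle\lambda,z^\theta\rangle/B$, over all policies and initial states.

*Lemma 3:* There is a factor $\Lambda_1\ge1$, polynomial in $\log(KdR)$, with the following property under the assumptions of Section II. Suppose that

$$\Lambda_1D\sqrt{d\log A}/\epsilon^2\le n\le R.$$

From $n$ samples of $\omega$ one can construct numbers $\hat g_\theta(\lambda)$ and randomized block policies such that, with probability at least $1-1/R$, for all $\theta\in\Theta$ and $\lambda\in\mathcal S$:

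(a) $g_\theta(\lambda)-17\epsilon\le\hat g_\theta(\lambda)\le g_\theta(\lambda)+4\epsilon$.

(b) From every state, the policy for $(\theta,\lambda)$ gives an expected block total of $\langle\lambda,z^\theta\rangle$ of at most $B(g_\theta(\lambda)+23\epsilon)$.

*Proof:* We run the tracking procedure along a tree of reward paths. Long edges are few, and the many edges near the leaves are short.

Let $J=\lceil\log_2(1/\epsilon)\rceil$ and $n_j=\lceil2\cdot4^j\log(2KAJ/\epsilon)\rceil$. A *code* is a list of $n_J$ coordinate indices of $\mathbb R^d$. Let $\lambda^j\in\mathcal S$ be the empirical distribution of its first $n_j$ entries. Given a code and $\theta$, set $f^0=0$. For $j=1,\ldots,J$, let $f^j$ be $-\langle\lambda^j,z^\theta\rangle$, clipped pointwise to lie within $2^{2-j}$ of $f^{j-1}$.

For each code and each $\theta$, run a copy of the procedure that starts at $f^0$. In *stage* $j$ its reward moves linearly from $f^{j-1}$ to $f^j$ over $\lceil2^{2-j}/v\rceil$ rounds. All copies use the same samples. Up to the end of stage $j$, a copy depends only on $\theta,\lambda^1,\ldots,\lambda^j$. So the number of distinct copies at that point is at most

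$$M_j=|\Theta|\min\{d^{n_j},\ (n_J+1)^{Jd}\}.$$

Note that

$$\log M_j=\tilde O(\min\{4^j\log A,\ d\})=\tilde O(2^j\sqrt{d\log A}).$$

Use $\lceil2^{14}I^2\log(2KIR^2M_j)\rceil$ samples per round in stage $j$, counting round 0 in stage 1. Each stage then needs $\tilde O(\sqrt{d\log A}/v)$ samples. Summing over stages defines $\Lambda_1$.

An estimate whose reference round $t^{(i)}$ lies in stage $j$ is the same for all copies that agree up to that stage. So Lemma 2 and a union bound show that all rounds of all copies are accurate with probability at least $1-1/R$. Assume this holds.

Given $\lambda$, draw a code with i.i.d. entries of law $\lambda$. Fix $\omega$, and apply Hoeffding's inequality to the $KA$ points that generate the convex hulls of Section II-A. With probability at least $1-\epsilon$ over the code,

$$|\langle\lambda^j-\lambda,z^\theta\rangle|\le2^{-j}\quad\text{for all }j,k,\alpha.$$

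In that case no clipping occurs at $\omega$. Averaging over the code and over $\omega$ gives

$$\mathbb E\big[\max_{k,\alpha}|f^J+\langle\lambda,z^\theta\rangle|\big]\le3\epsilon.\tag{13}$$

Let $t$ be the last round. Define $\hat g_\theta(\lambda)$ as the mean of $-\max_ku_t(k)/B$ over the random code. Part (a) follows from (13), Lemma 1(b) and Theorem 1(a).

The policy for $(\theta,\lambda)$ draws a new code and runs policy $t$ of the corresponding copy. Relative to $\max_kV_{\theta,\lambda}(k)$, it loses at most $15D$ by Theorem 1(b), $6D$ by two uses of (13), and $2D$ by Lemma 1(a). This proves (b). □

### D. An Algorithm for Few Constraints (Algorithm 2)

Given the horizon $R$, divide time into *epochs* at the frames $\lceil R/2^i\rceil$, $i\ge1$. Frame 0 is played arbitrarily. Every later epoch is preceded by at least as many frames as it contains.

For an epoch of $n$ frames, define $\epsilon$ by

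$$\epsilon^2=\Lambda_1D\sqrt{d\log A}/n.\tag{14}$$

Apply Lemma 3 to the first $n$ observed events. Let $\theta$ be the smallest element of $\Theta$ with $\sup_\lambda\hat g_\theta(\lambda)\le4\epsilon$. If $\epsilon>1/100$, or if any step of the construction is undefined, act arbitrarily during the epoch. We now drop $\theta$ from the notation, and define

$$\Gamma=\{w\in[-1,1]^d:\ \langle\lambda,w\rangle\ge\hat g(\lambda)-4\epsilon\ \ \forall\lambda\in\mathcal S\},\qquad G(\lambda)=\min_{w\in\Gamma}\langle\lambda,w\rangle,$$

$$F(x)=\min_{w\in\Gamma}\max_l(x_l+w_l)=\max_{\lambda\in\mathcal S}\{\langle\lambda,x\rangle+G(\lambda)\}.\tag{15}$$

The last equality is the minimax theorem. The set $\Gamma$ estimates the achievable averages. If the accumulated debt is $x$ per remaining frame, then $F(x)$ is the least excess per remaining frame that these averages allow. Let $\lambda(x)$ be a maximizer in (15).

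Choose a *plan* $w\in\Gamma$ that attains $F(0)$. While the number $n$ of frames left in the epoch is at least $B$, run the following *phase* for $\lfloor n/2\rfloor$ frames.

- Let $\beta=\log(4B)$ and $\sigma=24\sqrt d\,B\beta^{3/2}$. Let $\zeta\in\mathbb R^d$ have independent centered Gaussian entries with standard deviation $\sigma/n$. Let $\mu_x$ be the law of $\lambda(x+\zeta)$, and let $\bar\lambda(x)$ be its mean.
- Let $S_r$ be the sum of $z$ over the first $r$ frames of the phase, and let $x_r=(S_r-nw)/(n-r)$.
- Divide the phase into blocks. A block that starts on frame $r$ uses the policy of Lemma 3 for $\bar\lambda(x_r)$.
- At the end of the phase, let $x$ be the final value of $x_r$. Replace $w$ by a plan $w'\in\Gamma$ that attains $F(x)$, and replace $n$ by $n'=\lceil n/2\rceil$.

The last frames of the epoch, fewer than $B$, are played arbitrarily.

### E. Performance of Algorithm 2

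*Theorem 3:* Under the assumptions of Section II, Algorithm 2 with horizon $R$ satisfies

$$\mathbb E[\mathcal E[R]]=\tilde O\Big(\big((L+2)\log A\big)^{1/4}\sqrt{DR}\Big),$$

where the hidden factor is polynomial in $\log(K(L+2)R)$.

*Proof:* Consider an epoch with $\epsilon\le1/100$, and condition on earlier samples for which Lemma 3 succeeds. By Lemma 1(c), $g_{\theta'}\le0$ for all $\theta'\ge c_0$. So $\theta$ exists and $\theta\le c_0+\epsilon$.

The set $\Gamma$ contains the expected block total of $z/B$ for every policy and initial state. With Lemma 3(a), this gives

$$g-21\epsilon\le G\le g\le21\epsilon.$$

In particular, $F(0)\le21\epsilon$, and the policy for $\lambda$ satisfies

$$\mathbb E\sum_{r\in\text{block}}\langle\lambda,z[r]\rangle\le B\big(G(\lambda)+44\epsilon\big).\tag{16}$$

We next analyze one phase, numbering its frames from 0.

**Step 1: A nonnegative residual.** Let $h_\lambda(k)=\max_jV_\lambda(j)-V_\lambda(k)$, which lies in $[0,2D]$. Let $\mathbb E_r$ denote expectation given the history before $\omega[r]$, and define

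$$\varphi_r(\lambda)=\mathbb E_r\big[\langle\lambda,z[r]\rangle+h_\lambda(k[r+1])-h_\lambda(k[r])\big]-G(\lambda).$$

By (3), whatever action rule is used, the expectation is at least $-\mathbb E_r[V_\lambda(k[r+1])]/B\ge g(\lambda)\ge G(\lambda)$. Hence $0\le\varphi_r(\lambda)\le4D$ for every $\lambda\in\mathcal S$.

**Step 2: The smoothed potential.** Let $\bar F(x)=\mathbb E[F(x+\zeta)]$ and $\rho=\mathbb E\|\zeta\|$, so that $n\rho\le\sigma\sqrt{2\log(2d)}$. The function $\bar F$ is convex, with subgradient $\bar\lambda(x)$ at $x$. Concavity of $G$, convexity of $F$ and (15) give, with $\bar\lambda=\bar\lambda(x)$,

$$\begin{aligned}\langle\bar\lambda,x\rangle+\int G\,d\mu_x&\le\langle\bar\lambda,x\rangle+G(\bar\lambda)\le F(x)\\&\le\bar F(x)\le\langle\bar\lambda,x\rangle+\int G\,d\mu_x+\rho.\end{aligned}\tag{17}$$

Define

$$\Psi_r=(n-r)\bar F(x_r)+\int h_\lambda(k[r])\,\mu_{x_r}(d\lambda).$$

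Since $x_0=-w$ and $F(-w)\le0$, we have $\Psi_0\le n\rho+2D$.

Throughout the phase, $\|x_r\|\le3$ and $x_{r+1}-x_r=(z[r]+x_r)/(n-r-1)$. Therefore

$$\frac{\|x_{r+1}-x_r\|_2}{\sigma/n}\le\frac{8\sqrt d}\sigma=\frac1{3B\beta^{3/2}}.\tag{18}$$

So the Gaussians centered at $x_r$ and $x_{r+1}$ are within total variation distance $1/B$. The same holds for $\mu_{x_r}$ and $\mu_{x_{r+1}}$. By convexity and (17),

$$\begin{aligned}(n-r-1)\bar F(x_{r+1})-(n-r)\bar F(x_r)&\le\langle\bar\lambda(x_{r+1}),z[r]+x_r\rangle-\bar F(x_r)\\&\le\int\big(\langle\lambda,z[r]\rangle-G(\lambda)\big)\mu_{x_r}(d\lambda)+8/B.\end{aligned}$$

Replacing $\mu_{x_{r+1}}$ by $\mu_{x_r}$ in the second term of $\Psi_{r+1}$ changes it by at most $2D/B$. Thus

$$\mathbb E_r[\Psi_{r+1}-\Psi_r]\le\int\varphi_r\,d\mu_{x_r}+10\epsilon.\tag{19}$$

**Step 3: The drift over a block.** Consider a block that starts with $x_r=x$, and condition on the history at its start. We first keep the measure $\mu_x$ fixed. Since $\varphi_r\ge0$, for an upper bound we may imagine the block running to its end even if the phase ends first. The $h_\lambda$ terms telescope, so (16) and (17) give

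$$\mathbb E\sum_{r\in\text{block}}\int\varphi_r\,d\mu_x\le B\Big(G(\bar\lambda(x))-\int G\,d\mu_x+44\epsilon\Big)+2D\le B\rho+46D.\tag{20}$$

Now take a frame $r$ of the phase that comes at most $B\beta$ frames after the start of the block. By (18), $x_r$ and $x$ are $s\le1/(3\sqrt\beta)$ standard deviations apart. Under the Gaussian centered at $x_r$, the log-likelihood ratio against the one centered at $x$ is normal, with mean $s^2/2$ and variance $s^2$. It exceeds 1 with probability at most $\exp(-1/(8s^2))\le1/(4B)$. Since $0\le\varphi_r\le4D$,

$$\int\varphi_r\,d\mu_{x_r}\le3\int\varphi_r\,d\mu_x+\epsilon.$$

The expected number of later frames in the block is at most $Be^{-\beta}=1/4$, and they contribute at most $D$. With (20), the block contributes $O(B\rho+D)$ in expectation to the sum of the right sides of (19). The phase starts at most $2n/B$ blocks on average. So its final potential has mean $O(\epsilon n+n\rho)$.

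**Step 4: Summing over phases and epochs.** Let $S$ be the total of $z$ over the phase, and let $x$ be the final value of $x_r$. By the choice of $w'$,

$$S_l+n'w'_l\le nw_l+n'F(x)\qquad\text{for every }l.$$

The term $n'F(x)$ is at most the final potential, so its mean is at most $\tilde O(\epsilon n+\sqrt d\,B)$.

Add these inequalities over the $O(\log R)$ phases of the epoch. The intermediate plans cancel, and all entries of the first plan are at most $21\epsilon$. The last plan and the last frames contribute at most $2B$ together. Also $\theta\le c_0+\epsilon$. By (14), an epoch of $n$ frames therefore has expected excess

$$\tilde O(\epsilon n+\sqrt d\,D/\epsilon)=\tilde O(\epsilon n).$$

Failure of Lemma 3 adds at most $n/R\le1$. If $\epsilon>1/100$, the excess is at most $n\le100\epsilon n$. Finally, excess is subadditive over epochs, and $\epsilon n=\tilde O((d\log A)^{1/4}\sqrt{Dn})$. Summing over the epochs proves the theorem. □

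## V. A Converse for Known Statistics

*Theorem 4:* There is an absolute constant $C_0>0$ with the following property. Let $L\ge2$, $D\ge2$ and $R\ge7000D$. There is a system that satisfies the assumptions of Section II, with unit frames, no random events, at most $L+1$ states and $A=2$, on which every controller has

$$\mathbb E[\mathcal E[R]]\ge C_0\min\big\{L^{1/4}\sqrt{DR},\ D^{1/3}R^{2/3}\big\}.$$

The system also has a policy that meets every constraint with slack $1/2$.

For small $\epsilon$, taking $R$ to be a small constant times (2) gives the lower bound on convergence time. The theorem concerns sample paths. On the same system, a stationary policy started in steady state meets all targets in expectation from the first frame.

*Proof:* Let $n$ be the largest power of two with $2(n-1)\le L$ and $2304Dn^{3/2}\le R$. Then $n\ge2$, and it suffices to prove

$$\mathbb E[\mathcal E[R]]\ge n^{1/4}\sqrt{DR}/224.\tag{21}$$

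Let $H$ be an $n\times n$ Hadamard matrix whose first row is all ones, and let $p_0=1/(D\sqrt n)$. The states are $1,\ldots,n$ and a hub.

- In state $k$ the controller can *work*. With probability $p_0$ the next state is then drawn uniformly from $\{1,\ldots,n\}$, and otherwise it remains $k$.
- In state $k$ it can instead move to the hub.
- At the hub it names a state. It moves there with probability $1/(D-1)$, and otherwise stays.

Assumption 2 holds. Frames without work are *idle*, and $y_0$ is the indicator of an idle frame. For each row $l\ge2$ and each sign, there is a constraint with bound $1/2$. Its penalty is $(1\pm H_{lk})/2$ for work in state $k$, and 0 on idle frames. Any remaining constraints have zero penalty and bound $1/2$.

Always working meets all constraints in steady state, so $c_0=0$ and Assumption 1 holds. Never working gives slack $1/2$.

Write $\mathcal E=\mathcal E[R]$. Among the first $R$ frames, let $N_0$ count the idle frames and let $N_k$ count the work frames in state $k$. Let $\bar N$ be the average of $N_1,\ldots,N_n$. Then $N_0\le\mathcal E$, and for $l\ge2$,

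$$\Big|\sum_kH_{lk}N_k\Big|\le2\mathcal E+N_0\le3\mathcal E.$$

Orthogonality of the rows gives $\sum_k(N_k-\bar N)^2\le9\mathcal E^2$. Hence $\sum_k|N_k-\bar N|\le3\sqrt n\,\mathcal E$.

Let $M_k$ be the martingale that adds, on each work frame, the indicator of $k[r+1]=k$ minus its conditional mean. Let $O_k$ be the number of moves from the hub to $k$, minus the number of moves from $k$ to the hub. At time $R$,

$$1_{\{k[R]=k\}}-1_{\{k[0]=k\}}=M_k+p_0(\bar N-N_k)+O_k.$$

The expected number of exits from the hub is at most $\mathbb E[N_0]/(D-1)\le2\mathbb E[\mathcal E]/D$. The number of entries to the hub exceeds the number of exits by at most one. Summing absolute values over $k$ gives

$$\sum_k\mathbb E|M_k|\le3+7\mathbb E[\mathcal E]/D.\tag{22}$$

We now bound the left side from below. If $\mathbb E[\mathcal E]>R/4$, then (21) holds. Otherwise, with probability at least $1/2$, there are at least $R/2$ work frames. On each work frame, the increment of $M_k$ is bounded by 1 and has conditional variance at least $p_0/(2n)$.

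Let $s=\sqrt{Rp_0/(4n)}\ge24$. Stop $M_k$ when $|M_k|$ first reaches $s$, and let $M_k'$ be the stopped value at time $R$.

- If stopping occurs with probability at least $1/4$, then $\mathbb E|M_k'|\ge s/4$.
- Otherwise, with probability at least $1/4$, the martingale runs unstopped through at least $R/2$ work frames. Then $\mathbb E[(M_k')^2]\ge s^2/4$. Since $|M_k'|\le2s$, we get $\mathbb E|M_k'|\ge s/8$.

Because $|M_k|$ is a submartingale, $\mathbb E|M_k|\ge s/8$ in both cases. Now $ns\ge48$, so (22) gives $7\mathbb E[\mathcal E]/D\ge ns/16$. This is (21). □
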